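\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\snr}{\mathsf{snr}}
\newcommand{\DoF}{\mathsf{DoF}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{A Short Proof of the Necessary Condition for K/2 Degrees of Freedom in Fully Connected Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"ul, B\"olcskei, and Shamai, 2018, showed for almost all fully connected real single-antenna constant interference channels that $1/2$ degree of freedom per user forces an injectivity condition on some scaled version of the channel matrix. We give a short, self-contained proof that applies to every such channel and every number of users. It starts from Fano's inequality and shows that the scalars preserving alignment form a field.
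\end{abstract}

\section{INTRODUCTION}
Cadambe and Jafar \cite{CJ} used interference alignment to obtain $K/2$ degrees of freedom (DoF) in $K$-user interference channels (ICs) with varying coefficients. For constant, real, fully connected ICs with $K\geq 3$, this value is attained by almost all matrices \cite{MOMK}, but by no rational matrix \cite{EO}. Wu et al.\ \cite{WSV} expressed the DoF through information dimension. Stotz and B\"olcskei \cite{SB} then used a theorem of Hochman \cite{Hoch} to derive a formula in Shannon entropy, valid for almost all matrices. An injectivity condition that guarantees $1/2$ DoF per user was found by Stotz et al.\ \cite{SJBS}, and G\"ul et al.\ \cite{GBS} proved it necessary for almost all fully connected matrices.

The proof in \cite{GBS}, written out for $K=3$, starts from the formula of \cite{SB}. It runs an induction on the degrees of polynomials, using the entropic Pl\"unnecke--Ruzsa inequality, the sum-difference inequality, and two inequalities from \cite{WSV}. The journal version \cite{GSJBS} treats general $K$ by two nested inductions. It also considers ICs with missing links, which we do not.

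The present paper replaces these tools and inductions by one observation. For a sequence of codes attaining $K/2$ DoF with $K\geq3$, the scalars that keep an input aligned with itself form a field. After normalization, this field contains every cross gain and no direct gain. The only sumset inequality needed is a single instance of submodularity, proved below. Since we work with the codewords themselves, neither a DoF-formula nor Hochman's theorem enters, and there is no exceptional set of matrices.

Several ideas are borrowed. The passage from codes to entropies of quantized sums is that of \cite{EO,WSV}. Entropy balancing and the normalization of the matrix are taken from \cite{GBS,GSJBS}. That the scalars $a$ with $|A+aA|$ small are approximately closed under arithmetic is a principle of sum-product theory \cite{BKT}. Tao \cite[Prop.~2.1]{Tao25} gives a quantitative entropy version for $\mathbb{Q}$-valued random variables, of which our Lemma~\ref{lem:field} is an asymptotic counterpart. Our contribution is to reduce the converse directly to this principle.

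\section{SYSTEM MODEL}
The model is that of \cite{GBS}. The matrix $\mathbf{H}=(h_{ij})\in\mathbb{R}^{K\times K}$ is constant, known to all terminals, and \emph{fully connected}, meaning that no entry is zero. Receiver $i$ observes
\begin{equation*}
Y_i=\sqrt{\snr}\sum_{j=1}^K h_{ij}X_j+Z_i,\qquad i=1,\dots,K.
\end{equation*}
The noise samples are i.i.d.\ and independent of the inputs. They have a density, with $h(Z_i)>-\infty$ and $H(\fl{Z_i})<\infty$. Messages are independent and uniform, and every codeword $x\in\mathbb{R}^n$ satisfies $\|x\|^2\leq n$. Writing $\overline{C}(\mathbf{H};\snr)$ for the sum-capacity, we set
\begin{equation*}
\DoF(\mathbf{H}):=\limsup_{\snr\to\infty}\frac{\overline{C}(\mathbf{H};\snr)}{\frac12\log\snr}.
\end{equation*}
\emph{Each user achieves $1/2$ DoF} if, along some sequence $\snr\to\infty$, all users can simultaneously achieve the rate $(\frac12-o(1))\frac12\log\snr$. We use only the consequence $\DoF(\mathbf{H})\geq K/2$.

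\section{MAIN RESULT}
We first recall the condition of \cite{SJBS}. Let $\mathcal{W}$ be the set of values that polynomials with nonnegative integer coefficients take at the off-diagonal entries of $\mathbf{H}$. The condition is that, for every $i$,
\begin{equation}\label{inj}
(w_1,w_2)\mapsto w_1+h_{ii}w_2\ \text{ is injective on }\mathcal{W}\times\mathcal{W}.
\tag{$\ast\ast$}
\end{equation}
Injectivity fails exactly when $h_{ii}=(w_1-w_1')/(w_2'-w_2)$ for some $w_1,w_1',w_2,w_2'\in\mathcal{W}$ with $w_2\neq w_2'$. Hence \eqref{inj} says that \emph{no diagonal entry lies in the subfield of $\mathbb{R}$ generated by the off-diagonal entries} (cf.\ \cite[Rem.~4]{GSJBS}).

A \emph{scaled version} of $\mathbf{H}$ is a matrix with entries $g_{ij}=r_ih_{ij}c_j$, where all $r_i,c_j$ are nonzero reals. For $K\geq3$ there is a scaled version $\mathbf{G}$ with
\begin{equation}\label{normal}
g_{1j}=g_{j1}=1\quad(j=2,\dots,K),\qquad g_{23}=1.
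\end{equation}
To obtain it, choose in turn $r_1=1$, $c_j=1/h_{1j}$ for $j\geq2$, $r_2=1/(h_{23}c_3)$, $c_1=1/(r_2h_{21})$, and $r_i=1/(h_{i1}c_1)$ for $i\geq3$.

\begin{theorem}\label{thm}
Let $\mathbf{H}\in\mathbb{R}^{K\times K}$ be any fully connected IC matrix. Suppose that each user achieves $1/2$ DoF, or merely that $\DoF(\mathbf{H})\geq K/2$. Then some scaled version of $\mathbf{H}$ satisfies \eqref{inj}. For $K\geq3$, the matrix $\mathbf{G}$ in \eqref{normal} does.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm} is \cite[Th.~1]{GBS} with ``almost all'' replaced by ``all''. The difference matters, because the matrices violating \eqref{inj} themselves form a null set, and the exceptional set of the earlier proofs is not explicit \cite[Rem.~1]{GSJBS}. For instance, Theorem~\ref{thm} contains the bound $\DoF(\mathbf{H})<K/2$ of \cite{EO} for fully connected rational matrices with $K\geq3$.
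\end{remark}

\begin{remark}
By \cite[Th.~1]{SJBS}, each user achieves $1/2$ DoF whenever a scaled version of $\mathbf{H}$ satisfies \eqref{inj}. For fully connected $\mathbf{H}$ with $K\geq3$, whether each user achieves $1/2$ DoF is therefore decided by testing \eqref{inj} on the single matrix $\mathbf{G}$. This sufficiency result is not used below.
\end{remark}

\section{BALANCING RESULTS}
In this section $\mathbf{H}$ is fully connected, $K\geq3$, and $\DoF(\mathbf{H})\geq K/2$. Fix a sequence of codes along which $\snr\to\infty$, the error probabilities tend to zero, and the sum-rate is at least $(\frac K2-o(1))\frac12\log\snr$. The block length $n$ may vary along the sequence. All asymptotic notation refers to this sequence, whose index we suppress, and scalar coefficients never depend on the index. We write $\alpha\lesssim\beta$ for $\alpha\leq\beta+o(1)$, and $\alpha\approx\beta$ for $\alpha=\beta+o(1)$. Put $L:=\frac n2\log\snr$, so that $O(n)/L=o(1)$.

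From now on, $X_j\in\mathbb{R}^n$ denotes the random codeword of user $j$ \emph{multiplied by $\sqrt{\snr}$}, and $Y_i,Z_i$ denote whole blocks. With $d_i:=I(X_i;Y_i)/L$, Fano's inequality gives
\begin{equation}\label{fano}
d_1+\dots+d_K\gtrsim K/2.
\end{equation}

A \emph{signal} is a sequence of random vectors in $\mathbb{R}^n$, one for each code, each taking finitely many values. For signals $U_1,\dots,U_k$, let
\begin{equation*}
D(U_1,\dots,U_k):=H(\fl{U_1},\dots,\fl{U_k})/L,
\end{equation*}
with floors taken coordinatewise. If $U=\sum_l a_lU_l$, then each coordinate of $\fl{U}$ is an integer within $1+\sum_l|a_l|$ of the corresponding coordinate of $\sum_l a_l\fl{U_l}$. Thus $H(\fl{U}\mid\fl{U_1},\dots,\fl{U_k})=O(n)$, and appending $U$ to the list changes $D$ by $o(1)$. For lists of signals $\mathcal{A},\mathcal{B}$, it follows that
\begin{equation}\label{span}
\operatorname{span}\mathcal{A}=\operatorname{span}\mathcal{B}\ \Longrightarrow\ D(\mathcal{A})\approx D(\mathcal{B}).
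\end{equation}
In particular, $D(aU)\approx D(U)$ for $a\neq0$.

The following standard estimate removes the noise.

\begin{proposition}\label{prop}
Let $\mathcal{J}$ be a set of users not containing $i$, and put $S=\sum_{j\in\mathcal{J}}h_{ij}X_j$ and $T=h_{ii}X_i+S$. Then
\begin{equation}\label{rate}
d_i+D(S)\lesssim D(T)\lesssim1.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The output $Y_i$ is $T+Z_i$ plus a term independent of $(X_i,T+Z_i)$. By data processing and the chain rule,
\begin{equation*}
I(X_i;Y_i)\leq I(X_i;\fl{T})+I(X_i;T+Z_i\mid\fl{T}).
\end{equation*}
Given $X_i$ and $\fl{T}$, each coordinate of $\fl{S}$ has at most two possible values. As $S$ is independent of $X_i$, the first term on the right is at most $H(\fl{T})-H(\fl{S})+n\log2$. The second is at most
\begin{multline*}
h(T-\fl{T}+Z_i)-h(Z_i)\\
\leq H(\fl{Z_i})+n\log2-h(Z_i)=O(n).
\end{multline*}
Here we applied $h(A)\leq H(\fl{A})$ to $A=T-\fl{T}+Z_i$, and used $\fl{A}-\fl{Z_i}\in\{0,1\}^n$. This proves the left inequality in \eqref{rate}.

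For the right one, let $N$ be uniform on $[0,1)^n$ and independent of $T$. The power constraint gives $\|\fl{T}+N\|\leq\rho\sqrt n$ with $\rho=1+\sqrt{\snr}\sum_j|h_{ij}|$. By the Gaussian entropy bound,
\begin{equation*}
H(\fl{T})=h(\fl{T}+N)\leq\tfrac n2\log(2\pi e\rho^2)=L+O(n),
\end{equation*}
as required.
\end{IEEEproof}

\begin{lemma}\label{lem:bal}
For distinct $i,j,k$,
\begin{align}
D(X_i)&\gtrsim 1/2,\label{b1}\\
D(h_{ij}X_j+h_{ik}X_k)&\lesssim 1/2,\label{b2}\\
D(h_{ii}X_i+h_{ik}X_k)&\gtrsim 1.\label{b3}
\end{align}
\end{lemma}
\begin{IEEEproof}
Taking $\mathcal{J}=\emptyset$ in \eqref{rate} shows that $d_i\lesssim D(X_i)$ for all $i$. Taking $\mathcal{J}=\{k\}$ then shows that
\begin{equation}\label{pair}
d_i+d_k\lesssim D(h_{ii}X_i+h_{ik}X_k)\lesssim1.
\end{equation}
Fix a user $l$ and average \eqref{pair} over the pairs among the other $K-1\geq2$ users. This gives $\sum_{i\neq l}d_i\lesssim(K-1)/2$, so $d_l\gtrsim1/2$ by \eqref{fano}. As $l$ was arbitrary, \eqref{b1} and \eqref{b3} follow, and \eqref{rate} with $\mathcal{J}=\{j,k\}$ yields \eqref{b2}.
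\end{IEEEproof}

It remains to record the entropy inequalities we need.

\begin{lemma}\label{lem:ent}
Let the pair of signals $(U,U')$ be independent of the pair $(V,V')$, with arbitrary dependence within each pair. Put $T=(U-V)-(U'-V')$. Then
\begin{equation}\label{mono}
D(U)\lesssim D(U+V),
\end{equation}
and
\begin{multline}\label{key}
D(T)+D(V,V')\\
\lesssim D(U-V)+D(U'-V')+D(V-V').
\end{multline}
\end{lemma}
\begin{IEEEproof}
By independence and \eqref{span},
\begin{equation*}
D(U)+D(V)\approx D(U+V,V)\leq D(U+V)+D(V),
\end{equation*}
which is \eqref{mono}. Now let $\mathcal{A}=(U-V,U'-V')$ and $\mathcal{B}=(U,U')$. Submodularity of entropy gives
\begin{equation*}
D(T)+D(T,\mathcal{A},\mathcal{B})\leq D(T,\mathcal{A})+D(T,\mathcal{B}).
\end{equation*}
Again by independence and \eqref{span},
\begin{align*}
D(T,\mathcal{A},\mathcal{B})&\approx D(\mathcal{B})+D(V,V'),\\
D(T,\mathcal{B})&\approx D(\mathcal{B})+D(V-V'),\\
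D(T,\mathcal{A})&\approx D(\mathcal{A})\leq D(U-V)+D(U'-V').
\end{align*}
Substituting and cancelling $D(\mathcal{B})$ proves \eqref{key}.
\end{IEEEproof}

Inequality \eqref{key} merges two known ones. The case $V'=V$ is the entropic Ruzsa triangle inequality \cite{Tao10,GMT}. The case $U'=0$, with $V,V'$ independent, is the Kaimanovich--Vershik inequality \cite{KV}.

\section{PROOF OF THEOREM \ref{thm}}\label{sec:proof}
For $K=1$, scale the only entry to an irrational number. For $K=2$, divide each row by its off-diagonal entry, then multiply row $1$ by $t$ and column $2$ by $1/t$. Both off-diagonal entries equal $1$, and for all but countably many $t$ both diagonal entries are irrational. So \eqref{inj} can be met in these cases, and we assume $K\geq3$ from here on.

Call a signal $U$ \emph{large} if $D(U)\gtrsim1/2$. Two large signals are \emph{aligned}, written $U\sim V$, if
\begin{equation*}
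D(\widetilde U-\widetilde V)\lesssim1/2
\end{equation*}
for independent copies $\widetilde U,\widetilde V$ of $U,V$. This relation need not be reflexive. By \eqref{span}, it is symmetric, nonzero multiples of large signals are large, and $U\sim V$ implies $aU\sim aV$ for $a\neq0$.

\begin{lemma}\label{lem:field}
For large signals, the following hold.
\begin{enumerate}
\item[(i)] Alignment is transitive.
\item[(ii)] If $V\sim V$, then
\begin{equation*}
\mathbb{F}_V:=\{0\}\cup\{a\in\mathbb{R}\setminus\{0\}:aV\sim V\}
\end{equation*}
is a subfield of $\mathbb{R}$.
\item[(iii)] $U\sim V$ if and only if $U\sim-V$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Let $U\sim V\sim U'$, where we may take the three signals independent. Then \eqref{key} with $V'=V$ gives $D(U-U')+\frac12\lesssim\frac12+\frac12+0$, so $U\sim U'$.

(ii) Let $V,V',V''$ be i.i.d. By \eqref{mono}, $D(V)\lesssim D(V-V')\lesssim\frac12$. Hence, for every real $a$, including $a=0$,
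\begin{equation*}
a\in\mathbb{F}_V\iff D(aV-V')\lesssim1/2.
\end{equation*}
By assumption, $1\in\mathbb{F}_V$. If $a,b\in\mathbb{F}_V$ are nonzero, then $aV\sim V\sim bV$, so $a/b\in\mathbb{F}_V$. For arbitrary $a,b\in\mathbb{F}_V$, apply \eqref{key} to the pairs $(aV,bV)$ and $(V',V'')$. Each of the three terms on its right is $\lesssim\frac12$, while $D(V',V'')\gtrsim1$. Together with \eqref{mono}, this yields
\begin{equation*}
D\big((a-b)V-V'\big)\lesssim D\big((a-b)V-V'+V''\big)\lesssim\tfrac12.
\end{equation*}
Thus $a-b\in\mathbb{F}_V$, and $\mathbb{F}_V$ is a field.

(iii) If $U\sim V$, then $V\sim V$ by symmetry and (i). So $-1\in\mathbb{F}_V$ by (ii), and $U\sim V\sim-V$. For the converse, replace $V$ by $-V$.
\end{IEEEproof}

Now let $g_{ij}=r_ih_{ij}c_j$ satisfy \eqref{normal}, and put $V_j:=X_j/c_j$, so that $g_{ij}V_j=r_ih_{ij}X_j$. The $V_j$ are independent, and they are large by \eqref{b1}. Since Lemma~\ref{lem:field}(iii) lets us ignore signs, \eqref{b2} and \eqref{b3} give
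\begin{equation}\label{align}
g_{ij}V_j\sim g_{ik}V_k,\qquad g_{ii}V_i\not\sim g_{ik}V_k
\end{equation}
for distinct $i,j,k$. By \eqref{normal}, the case $i=1$ shows that $V_2,\dots,V_K$ are mutually aligned, and the case $i=2$ shows that $V_1\sim V_3$. Hence every $V_j$, including $V_1$, is aligned with $V:=V_1$, and $\mathbb{F}_V$ is a field.

Fix a row $i$. By \eqref{normal}, there is a $k\neq i$ with $g_{ik}=1$. For every $j$ we have $g_{ij}V\sim g_{ij}V_j$ and $V\sim g_{ik}V_k$, so transitivity gives
\begin{equation*}
g_{ij}\in\mathbb{F}_V\iff g_{ij}V_j\sim g_{ik}V_k.
\end{equation*}
By \eqref{align}, and since $g_{ik}=1\in\mathbb{F}_V$, this holds exactly when $j\neq i$. The field $\mathbb{F}_V$ therefore contains every off-diagonal entry of $\mathbf{G}$ and no diagonal entry. Consequently, $\mathbf{G}$ satisfies \eqref{inj}.\hfill$\blacksquare$

\end{document}
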